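# Learning Which Attributes to Test in Constrained Grouped Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained grouped bandit, each of $N$ arms has $M$ attributes, and the learner seeks the arm with the highest average among those whose attributes all meet a threshold. Existing policies search each infeasible arm for a failing attribute from scratch. We ask how much the failures of some arms can tell the learner about where to look in others, with no assumption on how the arms are related. The answer is given by an explicit hardness index that depends on the whole matrix of shortfalls. A policy that knows nothing about the instance attains this index up to logarithmic factors. For every shortfall matrix and confidence level, no policy can do substantially better on all instances whose shortfalls and gaps are at least as large. In particular, if $k$ unknown attributes account for the failures and the gaps are at least $\varepsilon$, the minimax sample complexity is $\widetilde\Theta\big((N+M)(k+\ln\frac1\delta)/\varepsilon^2\big)$. Policies that search each arm separately need $\Omega(NM/\varepsilon^2)$ samples even when $k=1$.

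## I. Introduction

Garages compete on the same list of services, and those that fall short often do so in the same way. An inspector who has just failed three garages on AC servicing will start with AC servicing at the fourth. If the pattern holds, most of the inspection can be skipped.

Dharod, Sravani, Heda and Moharir [1] model the choice among such amenities as best arm identification in a grouped bandit. An amenity is an arm, its services are attributes, and the arm is feasible if every attribute meets a threshold. In three of their five experimental set-ups, every infeasible arm fails the first attribute. Their hardness index and their policy cannot see this, since both are unchanged when the attributes of each arm are shuffled separately. We determine what can be gained from the fact that attribute $j$ means the same thing for every arm.

### A. Our Contributions

We define a hardness index $H$ that measures how the failures of different arms overlap. We first prove a lower bound of order $H/\ln(2NM)$ for every shortfall matrix (Theorem 1). We then give a policy whose expected sample complexity is $H$, up to logarithmic factors, on every instance (Theorem 2). Finally, we show that $H$ is never of larger order than the guarantee of [1]. We also show that earlier policies can be slower than ours by a factor of $\min\{N,M\}$, up to logarithms.

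### B. Related Work

The problem has two features: *(i)* rejecting an arm requires a search among its attributes, and *(ii)* many such searches take place over the same attributes.

On the first, the CSS-LUCB policy of [1] stops within $O(H_{\rm id}\ln(H_{\rm id}/\delta))$ rounds with probability $1-\delta$, where $H_{\rm id}$ is their hardness index. Each round samples all $M$ attributes of one or two arms. Mukherjee and Moharir [2] treat the fixed budget version. Cai and Kandasamy [3] test constraints one at a time and obtain a policy that is near-optimal as $\delta\to0$. They leave open the problem of lower bounding the cost of the search. For a single arm, Li and Cheung [4] determine this cost up to logarithmic factors. None of these policies uses one arm's failures to choose the attributes tested on another.

On the second, the closest work is on recommendation systems [5], [6], where each user must be matched with one product she likes. Awerbuch, Patt-Shamir, Peleg and Tuttle [6] show that sharing discoveries makes the cost additive in the numbers of users and products. Their probes are noiseless, and their guarantee is for users of a few dominant types. The idea of following up on a discovery appears there. Ordering tests for a known failure pattern is the min-sum set cover problem [7], and [8] studies regret for bandit tasks that share a few optimal arms. We allow an arbitrary matrix, noisy samples and unknown unequal gaps, and we prove a matching lower bound for each matrix.

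Our policy also borrows sequential halving [9], verification of a guessed answer [10], and the staged coin test of Grossman and Moshkovitz [11]. Our lower bound builds on the swapping argument of Simchowitz, Jamieson and Recht [12].

## II. Problem Setting

Attribute $j\in[M]$ of arm $i\in[N]$ has mean $\mu_{ij}\in[0,1]$. At each step the learner samples one arm-attribute pair. Samples are independent and 1-sub-Gaussian about their means, which includes the rewards in $[0,1]$ used in [1].

Arm $i$ has mean reward $\mu_i=\frac1M\sum_j\mu_{ij}$. It is *feasible* if $\min_j\mu_{ij}\ge\mu_{\rm TH}$, where $\mu_{\rm TH}\in[0,1]$ is known. An instance is feasible if some arm is. In that case we assume that the feasible arm $i^\star$ with the highest mean reward is unique and that its attributes are strictly above the threshold. All other arms are *competitors*. In an infeasible instance, every arm is a competitor.

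Fix $\delta\le 0.1$ and put $L=\ln(1/\delta)$. A policy is *$\delta$-correct* if, on every instance, it stops almost surely and gives the right answer ($i^\star$ or "infeasible") with probability at least $1-\delta$. We write $T$ for its total number of samples.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $v_{ij}=(\mu_{\rm TH}-\mu_{ij})_+$ | Shortfall of arm $i$ on attribute $j$ |
| $\Delta_i=(\mu_{i^\star}-\mu_i)_+$ | Gap of competitor $i$ (0 in an infeasible instance) |
| $A=\sum_j(\mu_{i^\star j}-\mu_{\rm TH})^{-2}$ | Audit cost of the best arm (0 in an infeasible instance) |
| $\mathcal C_\gamma$ | Set of competitors with $\Delta_i\le\gamma$ |

Table II shows two instances with the same $H_{\rm id}$. In the first, one discovery tells the learner how to reject every competitor. In the second, it does not.

**Table II: Illustrative example, $\mu_{\rm TH}=0.5$**

| Arm | Shared failures | Scattered failures |
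|---|---|---|
| 1 | 0.6, 0.6, 0.6 | 0.6, 0.6, 0.6 |
| 2 | **0.4**, 0.8, 0.8 | **0.4**, 0.8, 0.8 |
| 3 | **0.4**, 0.8, 0.8 | 0.8, **0.4**, 0.8 |
| 4 | **0.4**, 0.8, 0.8 | 0.8, 0.8, **0.4** |

For a level $\gamma>0$ and a set $R$ of arms, let
$$x_{ij}=v_{ij}^2\,\mathbf 1\{v_{ij}>\gamma\},\qquad E_j(R)=\sum_{i\in R}x_{ij},$$
$$\theta_\gamma(R)=\min_{F_1,\dots,F_M\subseteq R}\ \max\Big\{\max_j E_j(R\setminus F_j),\ \ \frac1M\sum_j|F_j|\,E_j(R)\Big\}.\tag{1}$$
The *hardness index* is
$$H=AL+\sup_{\gamma>0}\ \max_{\emptyset\ne R\subseteq\mathcal C_\gamma}\ \min\Big\{\frac{|R|\,L}{\gamma^2},\ \frac{|R|^2}{\theta_\gamma(R)}\Big\},\tag{2}$$
where $1/0=\infty$ and an empty maximum is 0. Taking $\gamma=1$ shows that $H\ge NL$.

To read (2), note that the arms in $R$ have gaps at most $\gamma$. The learner must either pay about $L/\gamma^2$ for each of them or find shortfalls larger than $\gamma$. By (1), this search is slow when the shortfalls split into two parts. Outside the sets $F_j$, no attribute carries much signal. Inside them, discovering attribute $j$ would dispose of $|F_j|$ arms, but the discovery happens at a rate proportional to $E_j(R)/M$.

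## III. Lower Bound

A *relabeling* of an instance permutes the arms, and permutes the attributes by one permutation common to all arms. It does not change $H$.

We say that $\mu'$ *dominates* $\mu$ if the following hold.

1. Both instances are feasible or both are infeasible, and $A'\le2A$.
2. The competitors of $\mu'$ are a subset of those of $\mu$. Its attributes are those of $\mu$ and at most $M$ more.
3. Each competitor $i$ of $\mu'$ has $\Delta'_i\ge\Delta_i$, and $v'_{ij}\ge v_{ij}$ for all $j\in[M]$.

In that case $\mathcal C'_\gamma\subseteq\mathcal C_\gamma$ and $\theta'_\gamma(R)\ge\theta_\gamma(R)/2$, so $H(\mu')\le2H(\mu)$.

**Theorem 1 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $\mu$ be any instance with $\mu_{\rm TH}=1/2$ and all means in $[3/8,5/8]$. Then there is a unit-variance Gaussian instance $\mu'$ dominating $\mu$ such that every $\delta$-correct policy satisfies*
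$$\mathbb E[T]\ge\frac{c_0\,H(\mu)}{\ln(2NM)}$$
*on some relabeling of $\mu'$.*

The policy may be designed with full knowledge of $\mu'$ up to relabeling. The range condition is only a normalization, since the map $\mu_{ij}\mapsto\frac12+(\mu_{ij}-\mu_{\rm TH})/8$ multiplies $H$ by 64. The extra attributes serve only to keep the competitors' averages high, and none are added when $\mu$ is infeasible. The proof is in the appendix.

## IV. Our Algorithm: Probe and Follow

The policy makes cheap spot checks of random attributes. Each time a check rejects an arm, that attribute earns further checks on other arms. The policy runs in epochs, each with a budget parameter $B$ and a confidence parameter $\lambda$. An epoch consists of rounds that halve the number of active arms, and each round has a level $\gamma\le1/2$. All samples are fresh.

### A. Sampling Criteria

**Test$(i,j,\epsilon)$.** Let $K$ be the least positive integer with $8^K\ge\lambda$. In stage $k=1,\dots,K$, draw $64\cdot8^k/\epsilon^2$ samples of $(i,j)$ and compute
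$$Z_k=(\mu_{\rm TH}-\text{sample mean})/\epsilon.$$
If $Z_k<b_k:=(1+2^{-k})/2$, the test ends without a rejection. If this happens in no stage, the test *rejects* arm $i$.

**Probe$(j)$.** Pick an active arm $i$ uniformly at random. Pick $l\in\{0,\dots,\lceil\log_2(1/\gamma)\rceil\}$ with probability proportional to $4^{-l}$. Run Test$(i,j,2^{-l})$.

```
Algorithm 1: Probe and Follow
for s = ⌈log₂(2NL)⌉, ⌈log₂(2NL)⌉+1, ... do                 (epoch)
    B ← 2^s,  λ ← L+3s+8,  β ← ⌈log₂(20s)⌉;  make all arms active
    for n = 2^⌈log₂N⌉, ..., 4, 2, 1 do                      (round)
        γ ← sqrt(nL/(4B)),  t ← 256B/n
        repeat 512βB times                                  (inquiry)
            draw j uniformly from [M];  credit ← 1
            while credit > 0 and some arm is active do
                credit ← credit − 1;  run Probe(j)
                if an arm is rejected: deactivate it, credit ← credit + t
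        estimate the mean reward of each active arm from ⌈40λ/γ²⌉
            samples, each of a uniformly random attribute
        keep the max{1, n/2} active arms with the largest estimates
            (all of them if there are fewer) and drop the rest
    apply the stopping criteria
```

### B. Stopping Criteria

If every arm was rejected during the epoch, the policy answers "infeasible". If an arm $\hat\imath$ remains, the policy outputs it provided two checks succeed.

1. *Lead.* In every round, the estimate of $\hat\imath$ exceeded that of each arm dropped in that round by more than $\gamma/2$.
2. *Audit.* For each attribute $j$ in turn and for $l=0,1,\dots$, estimate $\mu_{\hat\imath j}$ from $\lceil2\lambda4^l\rceil$ samples. Move to the next attribute once an estimate is at least $\mu_{\rm TH}+2^{-l}$. The audit fails if the sum of $4^l$ over its estimates is about to exceed $22B/L$.

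In all other cases the next epoch begins.

## V. Analytical Performance Guarantees

**Theorem 2 (Upper bound).** *Probe and Follow is $\delta$-correct. There is an absolute constant $C$ such that on every instance, with $\Lambda=\ln(4H)$,*
$$\mathbb E[T]\le C\,H\,\ln(2N)\,\Lambda\ln\Lambda .$$

The proof is in the appendix. Together, the two theorems show that for every $\mu$ in the range of Theorem 1, the minimax sample complexity over the relabelings of instances dominating $\mu$ is $H(\mu)$, up to logarithmic factors. These factors depend on $\delta$ only through $\ln L$.

**Remark.** Theorem 1 does not say that $\mu$ itself is hard. The index ignores how far a competitor's individual passing attributes lie above the threshold, and large margins can speed up a search [4]. To retain the guarantee of another policy, one can alternate samples between the two policies, each run with error $\delta/2$, and accept the first answer.

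## VI. Comparison with Earlier Policies

Our comparison is analytical, and we report no simulations. For a competitor $i$, let $g_i=\max\{\Delta_i,\max_jv_{ij}\}$, and let $H_1=\sum_i g_i^{-2}$, summed over competitors.

**Proposition 1.**

*(a) On every instance, $H\le AL+\max\{2L,8M\}\,H_1$.*

*(b) Let $\varepsilon>0$ and $y\in[0,\infty)^M$. Suppose that $\sum_{j:\,v_{ij}\ge\varepsilon}y_j\ge1$ for every competitor $i$ with $\Delta_i<\varepsilon$. Then*
$$H\le AL+\frac{NL+2N\|y\|_1+4M\|y\|_2^2}{\varepsilon^2}.$$

The definition in [1] gives $H_1\le H_{\rm id}$ and $A\le MH_{\rm id}$. So by (a), $H$ is at most a constant times $MH_{\rm id}L$, and is never of larger order than the guarantee for CSS-LUCB counted in attribute samples.

Part (b) is tight on the following family. Let $\mu_{\rm TH}=1/2$, $\varepsilon\le1/24$, $kd\le M$ and $d\le M/2$. In the instance $\mathcal E(k,d)$, all attributes of the best arm have mean $\mu_{\rm TH}+\varepsilon$. The competitors form $k$ equal nonempty groups, which are assigned disjoint sets of $d$ attributes. A competitor has mean $\mu_{\rm TH}-\varepsilon$ on its group's attributes and $\mu_{\rm TH}+3\varepsilon$ elsewhere. Then
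$$H=\Theta\Big(\frac{Nk+Mk/d+(N+M)L}{\varepsilon^2}\Big).\tag{3}$$
The three terms pay for trying the known weak attributes on each arm, discovering those attributes, and verifying the answer. In contrast, $H_{\rm id}$ does not depend on $k$ or $d$.

**Corollary 1.** *Let $M\ge4$, $1\le k\le\min\{N-1,M/2\}$, $\varepsilon\le1/24$ and $\mu_{\rm TH}=1/2$. Consider the feasible instances with at most $N$ arms and at most $M$ attributes in which*

- *every attribute of the best arm has mean at least $\mu_{\rm TH}+\varepsilon$, and*
- *for some set of at most $k$ attributes, every competitor with $\Delta_i<\varepsilon$ has shortfall at least $\varepsilon$ on one of them.*

*The minimax expected sample complexity over this class is $(N+M)(k+L)/\varepsilon^2$, up to factors polylogarithmic in $N$, $M$, $1/\varepsilon$ and $L$.*

Call a policy *arm-wise* if permuting the attributes of any single arm leaves unchanged the joint law of its answer and its per-arm sample counts. With random tie-breaking, the policies of [1] and [3] are arm-wise. So is any policy that runs a symmetric single-arm search separately on each arm.

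**Proposition 2.** *On the unit-variance Gaussian instance $\mathcal E(1,1)$, every $\delta$-correct arm-wise policy has $\mathbb E[T]\ge (N-1)M/(200\varepsilon^2)$.*

On the same instance, Probe and Follow uses $\widetilde O((N+M)L/\varepsilon^2)$ samples in expectation.

## Appendix

### Proof of Lower Bound

We write $T_{ij}$ for the number of samples of $(i,j)$ and $\mathrm{kl}$ for the binary relative entropy.

**Lemma 1 (Lemma 1 in [13]).** *Let $\mu,\tilde\mu$ be unit-variance Gaussian instances. For a run that stops almost surely and an event $G$ determined by that run,*
$$\tfrac12\sum_{i,j}\mathbb E_\mu[T_{ij}](\mu_{ij}-\tilde\mu_{ij})^2\ge\mathrm{kl}\big(\mathbb P_\mu(G),\mathbb P_{\tilde\mu}(G)\big).$$

We use it with the standard bounds $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ and $\mathrm{kl}(p,q)\ge2(p-q)^2$.

**Lemma 2.** *Write $\theta=\theta_\gamma(R)$ and $E_j=E_j(R)$. Then $\sum_jE_j\le2M\theta$, and some minimizer in (1) has $\sum_j|F_j|\le M$.*

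*Proof.* Take a minimizer and empty each $F_j$ with $E_j\le\theta$. It remains a minimizer, and now $F_j\neq\emptyset$ exactly when $E_j>\theta$. Hence $\sum_jE_j\le M\theta+\sum_j|F_j|E_j\le2M\theta$. If $\theta>0$, then $\theta\sum_j|F_j|\le\sum_j|F_j|E_j\le M\theta$. If $\theta=0$, all $E_j$ vanish and all $F_j$ are empty. ∎

The next lemma is the main tool. It says that when the rows (or columns) of a matrix are randomly permuted, a policy gains little more initial information about them than it would by giving each the average allocation.

Consider $m$ *lines*, each consisting of unit-variance Gaussian sources indexed by a common finite set. Source $h$ of line $k$ has mean $r_h-d_{kh}$, where $d_{kh}\ge0$. The lines are assigned to $m$ positions by a uniformly random bijection. A policy takes at most $B$ samples, addressing sources by position and index. It may also sample sources whose laws do not depend on the bijection. Let $Y_k$ be the final vector of sample counts of line $k$, and let $\bar Y=\frac1m\sum_kY_k$.

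**Lemma 3.** *Let $0<c\le1/4$ and $\eta=e^{-1/(32c)}$. Let $u_{kh}\ge d_{kh}^2$ and $\phi_k(y)=\min\{c,\langle u_k,y\rangle\}$. Let the weights $w_k\ge1$ satisfy $\sum_kw_k\le2m$. Then, with $C_1=2300$,*
$$\mathbb E\sum_kw_k\phi_k(Y_k)\le C_1\Big(\mathbb E\sum_kw_k\phi_k(\bar Y)+mc\eta\Big).$$

*Proof.* We may assume $B\ge1$, and we pad the run with idle steps so that it lasts $B$ steps. The counts $Y_k(s)$ after $s$ steps are determined by the policy's internal randomness and the first $s-1$ observations. Put $\bar\phi=\frac1m\sum_k\phi_k$ and $\psi_k=\phi_k+\bar\phi$. All these functions are nondecreasing and concave.

*Step 1: swapping two lines.* Fix $k,k'$. Let $\rho=\rho_{kk'}$ be the first time $s$ at which one of
$$\phi_k(Y_k(s)),\quad\phi_{k'}(Y_k(s)),\quad\phi_{k'}(Y_{k'}(s)),\quad\phi_k(Y_{k'}(s))\tag{4}$$
equals $c$, and let $\rho=B$ if there is none.

Fix a bijection $\pi$, and obtain $\pi'$ by swapping the positions of $k$ and $k'$. The swap only permutes the quantities in (4), so $\rho$ is the same function of the history under both bijections. Let $W\in[0,2c]$ be $\psi_k$ evaluated at the counts of position $\pi(k)$ at time $\rho$. It is determined by the internal randomness and the first $\rho-1$ observations.

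The log-likelihood ratio of $\pi$ to $\pi'$ for these observations is $\sum_{s<\rho}(\zeta_s\xi_s+\zeta_s^2/2)$. Here $\zeta_s$ is the difference between the two means of sample $s$, and $\xi_s$ is its noise under $\pi$. Since $(d_{kh}-d_{k'h})^2\le u_{kh}+u_{k'h}$, we have $\sum_{s<\rho}\zeta_s^2\le4c\le1$. The event $\{s<\rho\}$ is decided before $\xi_s$ is seen, so the Chernoff bound gives
$$\mathbb P_\pi\Big(\sum_{s<\rho}\zeta_s\xi_s>\tfrac12\Big)\le e^{-1/(32c)}=\eta .$$
Outside this event the likelihood ratio is at most $e$. Thus $\mathbb E_\pi W\le e\,\mathbb E_{\pi'}W+2c\eta$. Under $\pi'$, position $\pi(k)$ holds line $k'$. Averaging over $\pi$ gives
$$\mathbb E\,\psi_k(Y_k(\rho_{kk'}))\le e\,\mathbb E\,\psi_k(Y_{k'})+2c\eta.\tag{5}$$

*Step 2: most lines are available for a swap.* Let $\sigma_k$ be the first time at which one of the conditions
$$\text{(i) }\psi_k(Y_k(s))\le\frac c8,\qquad\text{(ii) }\frac1m\sum_{k'}\phi_{k'}(Y_{k'}(s))\le\frac c8,\qquad\text{(iii) }\phi_k(\bar Y(s))\le\frac c8$$
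fails, and let $\sigma_k=B$ if none does.

At time $\sigma_k-1$, the first quantity in (4) is below $c$. The averages over $k'$ of the other three are at most $c/8$, by (i), by (ii), and by (iii) with concavity, respectively. By Markov's inequality, at least half of all $k'$ have $\rho_{kk'}\ge\sigma_k$. Hence
$$\psi_k(Y_k(\sigma_k))\le\frac2m\sum_{k'}\psi_k(Y_k(\rho_{kk'})).$$
By (5) and concavity,
$$\mathbb E\,\psi_k(Y_k(\sigma_k))\le2e\,\mathbb E\,\psi_k(\bar Y)+4c\eta.\tag{6}$$

*Step 3: removing the stopping times.* Let $\sigma\ge\sigma_k$ be the first time at which (ii) fails, or $B$ if it never does. Then
$$\phi_k(Y_k(\sigma))\le8\psi_k(Y_k(\sigma_k))+8\phi_k(\bar Y).\tag{7}$$
This is clear if $\sigma_k=\sigma$. Otherwise (i) or (iii) fails at $\sigma_k$, and the right side exceeds $c$. Next,
$$\sum_kw_k\phi_k(Y_k)\le16\sum_kw_k\phi_k(Y_k(\sigma)).\tag{8}$$
This is clear if $\sigma=B$. Otherwise the sum on the right exceeds $mc/8$, while the left side is at most $2mc$.

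Let $S=\mathbb E\sum_kw_k\phi_k(\bar Y)$. The conditions on the weights give $\mathbb E\sum_kw_k\psi_k(\bar Y)\le3S$. Combining (6), (7) and (8),
$$\mathbb E\sum_kw_k\phi_k(Y_k)\le128\big((6e+1)S+8mc\eta\big)\le C_1(S+mc\eta).\qquad∎$$

**Proof of Theorem 1.**

*The instance.* Choose $\gamma$ and $R\subseteq\mathcal C_\gamma$ such that
$$D=\min\{nL/\gamma^2,\ n^2/\theta\}$$
is at least half the supremum in (2), where $n=|R|$ and $\theta=\theta_\gamma(R)$. All shortfalls and gaps are at most $1/4$, so we may take $\gamma\le1/4$. (If $\mu$ has no competitors, only the best arm and the audit bound below are needed.)

Take the sets $F_j$ from Lemma 2, and put $w_j=1+|F_j|$. Then $\sum_jw_j\le2M$ and $\sum_jw_jE_j\le3M\theta$. By Markov's inequality, the set
$$R'=\Big\{i\in R:\ \sum_jw_jx_{ij}\le6M\theta/n\Big\}$$
has size $n'\ge n/2$.

The competitors of $\mu'$ are the arms in $R'$, with
$$\mu'_{ij}=\mu_{\rm TH}-\gamma-d_{ij},\qquad d_{ij}=(v_{ij}-\gamma)_+,\qquad j\in[M].$$
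They are all infeasible, their shortfalls are $\max\{\gamma,v_{ij}\}$, and $d_{ij}^2\le x_{ij}$.

If $\mu$ is feasible, put $a=\sqrt{M/A}\le1/8$ and make two additions. Give each competitor $M$ more attributes with mean $\mu_{\rm TH}+2a-\gamma$. Add a best arm whose $2M$ attributes all have mean $\mu_{\rm TH}+a$. Then $A'=2A$ and $\Delta'_i\ge\gamma\ge\Delta_i$. In both cases $\mu'$ dominates $\mu$.

Permute the competitors uniformly at random, and independently permute the first $M$ attributes uniformly at random. Fix a $\delta$-correct policy, and let $\bar T$ be its expected number of samples, averaged over these relabelings. It suffices to lower bound $\bar T$, which we may assume finite. Counts are always indexed by the original labels.

*The audit bound.* Suppose $\mu$ is feasible. Lowering one attribute of the best arm to $\mu_{\rm TH}-a$ changes the answer. By Lemma 1, $2a^2\,\mathbb E[T_{i^\star j}]\ge0.9L-\ln2\ge L/2$. Summing over the $2M$ attributes gives $\bar T\ge AL/2$.

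It remains to show that $\bar T=\Omega(D/\ln(2NM))$. We may assume $\bar T<D/2000$. Cut the run off after $B=\lfloor20\bar T\rfloor$ samples, and from now on let $T_{ij}$ denote the counts of this truncated run. Set
$$\eta=\frac1{28C_1^2NM},\qquad c=\frac1{32\ln(1/\eta)},\qquad I_i=\sum_{j\le M}T_{ij}x_{ij}.$$

*The policy must find shortfalls in many arms.* Fix a relabeling and $i\in R'$, and put $q=20\bar T/n'$. Let $G_i$ be the event that all of the following occur:

- the policy stops within $B$ samples with the answer that is correct for $\mu'$;
- it samples arm $i$ at most $q$ times;
- $I_i<c$.

Define an alternative instance by raising the first $M$ means of arm $i$ to $\mu_{\rm TH}+\gamma$, and raising its added means, if any, by $2\gamma$. All means stay in $[0,1]$ and arm $i$ becomes the best feasible arm. So $G_i$ has probability at most $\delta$ in the alternative.

A sample of $(i,j)$ contributes divergence at most $4\gamma^2+x_{ij}$, where $x_{ij}=0$ on added attributes. Apply Lemma 1 to the run halted just before any sample that would make $G_i$ impossible. This gives $\mathbb P(G_i)L-\ln2\le4\gamma^2q+c$. Since $4\gamma^2q\le0.08L$ and $L\ge2.3$, we get $\mathbb P(G_i)\le1/2$.

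The answer is wrong with probability at most $0.1$, and the run is cut off with probability at most $0.05$. On average over $i\in R'$, arm $i$ is sampled more than $q$ times with probability at most $0.05$. So the expected fraction of arms in $R'$ with $I_i\ge c$ is at least $0.3$, and
$$\mathbb E\sum_{i\in R'}\min\{c,I_i\}\ge0.3\,cn'\ge cn/7.\tag{9}$$

*Averaging over arms.* Condition on the attribute permutation. Apply Lemma 3 with the competitors as lines, $u_{ij}=x_{ij}$ and unit weights. With $T_{\cdot j}=\sum_{i\in R'}T_{ij}$, inequality (9) becomes
$$\frac{cn}7\le C_1\Big(\mathbb E\sum_{i\in R'}\min\Big\{c,\sum_{j\le M}\frac{T_{\cdot j}\,x_{ij}}{n'}\Big\}+Nc\eta\Big).\tag{10}$$
Separate the terms with $i\notin F_j$ from those with $i\in F_j$. The function $\min\{c,\cdot\}$ is subadditive, $E_j(R\setminus F_j)\le\theta$, and $x_{ij}\le E_j$. So the sum over $i$ in (10) is at most
$$\frac{2B\theta}n+\sum_{j\le M}|F_j|\min\Big\{c,\frac{T_{\cdot j}E_j}{n'}\Big\}.\tag{11}$$

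*Averaging over attributes.* Now condition on the arm permutation. Apply Lemma 3 with the first $M$ attributes as lines, sources indexed by $R'$, weights $w_j$, and $u_{ji}=x_{ij}+E_j/n'$. The sum in (11) is at most $\sum_jw_j\phi_j(Y_j)$. Since $\sum_i\bar Y_i\le B/M$, the definition of $R'$ gives
$$\sum_jw_j\phi_j(\bar Y)\le\sum_{i\in R'}\bar Y_i\Big(\frac{6M\theta}n+\frac{3M\theta}{n'}\Big)\le\frac{12B\theta}n .$$
So the sum in (11) has expectation at most $C_1(12B\theta/n+Mc\eta)$. Substituting in (10),
$$\frac{cn}7\le\frac{14C_1^2B\theta}n+2C_1^2NMc\eta=\frac{14C_1^2B\theta}n+\frac c{14}.$$
Thus $B\theta\ge cn^2/(196C_1^2)$. In particular $\theta>0$, and
$$\bar T\ge\frac B{20}=\Omega\Big(\frac{cn^2}{\theta}\Big)=\Omega\Big(\frac D{\ln(2NM)}\Big).\qquad∎$$

### Proof of Upper Bound

**Lemma 4.** *Let $p$ be the probability that Test$(i,j,\epsilon)$ rejects.*

*(a) If $\mu_{ij}\ge\mu_{\rm TH}$, then $p\le e^{-\lambda}$.*

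*(b) If $v_{ij}\ge\epsilon$, then $p\ge0.98$.*

*(c) In all cases, the expected number of samples is $O\big((1+\lambda p)/\epsilon^2\big)$.*

*Proof.* Let $z=(\mu_{\rm TH}-\mu_{ij})/\epsilon$. The probability that $Z_k$ deviates from $z$ by at least $\alpha$ in a given direction is at most $\exp(-32\cdot8^k\alpha^2)$. Taking $k=K$ and $\alpha=1/2$ gives (a).

Let $\kappa$ be the least $k\ge0$ with $z\ge b_k$, or $\infty$ if there is none.

For $k>\kappa$ we have $z\ge b_k+2^{-k-1}$, so stage $k$ ends the test without a rejection with probability at most $\exp(-2^{k+1})$. These bounds sum to less than $0.02$. So a test that reaches stage $\kappa+1$ rejects with probability at least $0.98$. This proves (b), where $\kappa=0$. It also shows that stages after $\kappa$ are reached with probability at most $p/0.98$. Together those stages use $O(\lambda/\epsilon^2)$ samples.

For $k\le\kappa-2$ we have $z<b_{k+1}=b_k-2^{-k-2}$, so stage $k$ is survived with probability at most $\exp(-2^{k+1})$. Hence a stage $k$ with $3\le k\le\kappa$ is reached with probability at most $\exp(-2^{k-1})$. Since $\sum_k8^k\exp(-2^{k-1})<\infty$, the stages up to $\kappa$ use $O(1/\epsilon^2)$ samples in expectation. This proves (c). ∎

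A round with parameter $n$ begins with at most $n$ active arms. Since $B\ge2NL\ge4N$, epoch $s$ has at most $s$ rounds.

**Lemma 5.** *Suppose $B>H$, and condition on the history before a round. With probability at least $1-1/(20s)$, fewer than $n/4$ arms of $\mathcal C_\gamma$ are active after the inquiries of that round.*

*Proof.* Let $U$ denote the current set of active arms in $\mathcal C_\gamma$.

*One probe.* Suppose $v_{ij}>\gamma$. The least $l$ with $2^{-l}\le v_{ij}$ lies in the range used by Probe, and it is picked with probability at least $\frac34 4^{-l}\ge\frac3{16}v_{ij}^2$. By Lemma 4(b),
$$\mathbb P(\text{Probe}(j)\text{ rejects an arm})\ge\frac{E_j(U)}{8n}.\tag{12}$$

*One inquiry.* Suppose an inquiry starts with $U=U_0$ and $|U_0|\ge n/4$. Then $|U_0|L/\gamma^2\ge B>H$, so (2) forces $|U_0|^2/\theta_\gamma(U_0)<B$. Therefore
$$\theta_\gamma(U_0)>\theta_0:=\frac{n^2}{16B}.$$
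For each $j$, let $F_j\subseteq U_0$ be a smallest set with $E_j(U_0\setminus F_j)\le\theta_0$. For these sets the first term in (1) is at most $\theta_0$, so the second must be larger:
$$\frac1M\sum_j|F_j|\,E_j(U_0)>\theta_0.\tag{13}$$

Suppose the inquiry draws attribute $j$ and its first probe rejects an arm. The credit is then $t$. While $E_j(U)>\theta_0$, each further probe rejects with probability $p\ge\theta_0/(8n)=2/t$, by (12). During this time $\exp(-\text{credit}/t)$ is a supermartingale, because
$$e^{1/t}\big(1-p(1-e^{-1})\big)\le1.$$
By optional stopping, the credit runs out while $E_j(U)>\theta_0$ with probability at most $1/e$. Otherwise the inquiry ends with $E_j(U)\le\theta_0$, and by minimality of $F_j$ it has rejected at least $|F_j|$ arms of $U_0$.

By (12) and (13), the expected number of arms of $U_0$ rejected by the inquiry is at least
$$\frac1M\sum_j\frac{E_j(U_0)}{8n}\cdot\frac{|F_j|}2>\frac{\theta_0}{16n}=\frac n{256B}.$$

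*All inquiries.* Consider a block of $512B$ inquiries, and let $p'$ be the probability that $|U|\ge n/4$ at its end. Since $U$ only shrinks, each inquiry in the block starts with $|U|\ge n/4$ with probability at least $p'$. So the block rejects at least $2np'$ arms in expectation, which forces $p'\le1/2$. This holds from any starting state. Hence all $\beta$ blocks fail with probability at most $2^{-\beta}\le1/(20s)$. ∎

**Proof of Theorem 2.**

*The good event.* Call an epoch *good* if

- no feasible arm is rejected,
- every estimate of a mean reward is within $\gamma/4$ of the truth, and
- every audit estimate at index $l$ is within $2^{-l}$ of the truth.

A sample of a uniformly random attribute of arm $i$ is sub-Gaussian about $\mu_i$ with variance proxy $1+1/4$. So an estimate of either kind fails with probability at most $2e^{-\lambda}$.

A round has at most $512\beta B+nt\le768\beta B$ probes. Since $\beta s\le3\cdot2^s$, an epoch has at most $2304\cdot4^s$ tests. It has at most $4N+22B/L\le11B$ estimates. By Lemma 4(a) and a union bound, epoch $s$ fails to be good with probability at most $2400\cdot4^se^{-\lambda}\le\delta5^{-s}$.

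*Correctness.* An answer given in a good epoch is right. If every arm was rejected, all arms are infeasible. If $\hat\imath$ is output, the audit shows that it is feasible. Every other arm was either rejected, and is infeasible, or dropped, and has a lower mean reward by the lead check. The error probability is therefore at most $\sum_s\delta5^{-s}\le\delta$.

*Termination.* Let $B>H$. With probability at least $0.9$, the epoch is good and the conclusion of Lemma 5 holds in all its rounds. We show that the policy then stops.

If the instance is infeasible, $\mathcal C_\gamma=[N]$. Fewer than $n/4$ arms survive the inquiries of each round, so no arm is dropped. No arm survives the round $n=1$, and the policy stops.

If the instance is feasible, $i^\star$ is never rejected. Consider a round in which $i^\star$ is active and some arm is dropped, and put $h=\max\{1,n/2\}$. Fewer than $n/4+1\le h+1$ active arms lie in $\mathcal C_\gamma\cup\{i^\star\}$. So among the top $h+1$ estimates is that of an arm $i'$ with $\Delta_{i'}>\gamma$. Every dropped arm $i$ then satisfies
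$$\hat\mu_i\le\hat\mu_{i'}<\mu_{i^\star}-\tfrac34\gamma\le\hat\mu_{i^\star}-\tfrac12\gamma.$$
Thus $i^\star$ is never dropped, and it passes the lead check.

In the audit, an attribute with margin $a_j=\mu_{i^\star j}-\mu_{\rm TH}$ is cleared no later than the first $l$ with $2^{1-l}\le a_j$. This $l$ has $4^l<16/a_j^2$. The sum of $4^l$ over the audit is therefore less than $22A\le22B/L$, and the audit succeeds.

*Cost.* Consider a round of any epoch $s$, and put $\ell=\lceil\log_2(1/\gamma)\rceil$. Then $\ell\le s$ and $4^\ell\le16B/(nL)$, and each probe has $\mathbb E[4^l]\le\ell+1$. At most $n$ arms are rejected, and $\lambda/L=O(s)$. By Lemma 4(c), the expected number of samples used by the probes of the round is
$$O\big(\beta B(\ell+1)+\lambda4^\ell n\big)=O(\beta Bs).$$
The estimates in a round use $O(B\lambda/L)=O(Bs)$ samples, and so does the audit. Hence epoch $s$, if reached, uses $O(2^s\ln(2N)\,s\ln s)$ samples in expectation.

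The index $H$ is finite by Proposition 1(a). Let $s^\star$ be the first epoch with $B>H$. Since $H\ge NL$, we have $2^{s^\star}\le4H$. Epoch $s^\star+r$ is reached with probability at most $10^{-r}$. Summing over epochs gives the stated bound, which also shows that the policy stops almost surely. ∎

### Proofs of the Comparisons

**Proof of Proposition 1.** Fix $\gamma$ and a nonempty $R\subseteq\mathcal C_\gamma$. Write $n=|R|$ and $\theta=\theta_\gamma(R)$.

(a) If at least half the arms in $R$ have $g_i\le\gamma$, then $nL/\gamma^2\le2LH_1$. Otherwise at least half have $g_i=\max_jv_{ij}>\gamma$. Summing over those arms and using Lemma 2 and Cauchy–Schwarz,
$$2M\theta\ge\sum_jE_j(R)\ge\sum g_i^2\ge\frac{(n/2)^2}{H_1}.$$
So $n^2/\theta\le8MH_1$.

(b) If $\gamma\ge\varepsilon$, then $nL/\gamma^2\le NL/\varepsilon^2$. Suppose $\gamma<\varepsilon$. Let $n_j$ count the arms in $R$ with $v_{ij}\ge\varepsilon$, so that $\sum_jy_jn_j\ge n$. Put $z_j=(n_j-\theta/\varepsilon^2)_+$. A minimizer in (1) has $|F_j|\ge z_j$, and $E_j(R)\ge\varepsilon^2z_j$. Hence $M\theta\ge\varepsilon^2\|z\|_2^2$.

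If $\theta\ge n\varepsilon^2/(2\|y\|_1)$, then $n^2/\theta\le2N\|y\|_1/\varepsilon^2$. Otherwise $\langle y,z\rangle\ge n/2$, so $\|z\|_2\ge n/(2\|y\|_2)$ and $n^2/\theta\le4M\|y\|_2^2/\varepsilon^2$. ∎

**Proof of (3).** In $\mathcal E(k,d)$ we have $A=M/\varepsilon^2$, and all gaps are zero. For the upper bound, apply Proposition 1(b) with $y_j=1/d$ on the $kd$ failing attributes.

For the lower bound, let $R$ consist of all $n=N-1$ competitors. Taking $\gamma=\varepsilon$ in (2) gives the term $nL/\varepsilon^2$. Now let $\gamma<\varepsilon$. Taking every $F_j$ empty gives $\theta\le n\varepsilon^2/k$. Taking $F_j$ to be the set of arms that fail attribute $j$ gives $\theta\le dn^2\varepsilon^2/(kM)$. Letting $\gamma\to0$ gives the terms $nk/\varepsilon^2$ and $Mk/(d\varepsilon^2)$. ∎

**Proof of Corollary 1.** The upper bound follows from Theorem 2 and Proposition 1(b), with $y$ the indicator of the $k$ attributes.

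For the lower bound, take $\mathcal E(k,1)$ with $\lfloor M/2\rfloor$ attributes and $k\lfloor(N-1)/k\rfloor\ge N/2$ competitors. Apply (3) and Theorem 1. The instance constructed in that proof has $a=\varepsilon$ and at most $M$ attributes, so it and its relabelings belong to the class. ∎

**Proof of Proposition 2.** Fix a competitor $i$ and put $q=M/(100\varepsilon^2)$. Let $G$ be the event that the policy outputs $i^\star$ having sampled arm $i$ at most $q$ times.

Let $\mu^0$ be the instance in which all means of arm $i$ equal $\mu_{\rm TH}+3\varepsilon$. Arm $i$ is best there, so $\mathbb P_{\mu^0}(G)\le\delta$. Let $\mu^j$ be the instance in which arm $i$ fails attribute $j$ only. Since the policy is arm-wise, $p=\mathbb P_{\mu^j}(G)$ is the same for all $j\in[M]$, and it equals the probability of $G$ in $\mathcal E(1,1)$.

Halt the run before arm $i$ is sampled more than $q$ times. Apply Lemma 1 to $\mu^0$ and $\mu^j$, and average over $j$. This gives
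$$2\big(p-\mathbb P_{\mu^0}(G)\big)^2\le8\varepsilon^2q/M=0.08,$$
so $p\le0.3$. In $\mathcal E(1,1)$, arm $i$ is therefore sampled more than $q$ times with probability at least $0.6$. Summing over the competitors completes the proof. ∎
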